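# A Counting Proof of Local and Global Order 3/2 Convergence for a Surrogate Evolutionary Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Auger, Schoenauer and Teytaud that a memetic algorithm built on quadratic surrogates converges almost surely to a global optimum with order 3/2. The local part is a two-line induction. The global part rests on one observation: in a population of size $N$, at most $N$ individuals can survive forever. Under the original hypotheses, this also shows that only finitely many random points are ever selected, and that every member of the population converges with order 3/2. One fitness estimate in the original local theorem is shown to be false as printed, and its sharp form is proved.

## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization—*Global optimization*

## General Terms

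Algorithms, Theory

## 1. INTRODUCTION

Random sampling approaches a global optimum under very weak hypotheses [9], but slowly. Local search with a quadratic model is fast, provided that it starts in the right place. A hybrid of the two raises a question of interference: can the random points keep displacing the local searches, so that none of them runs to the end?

Auger, Schoenauer and Teytaud [1] answered this question for an algorithm that combines least-squares surrogates, as in Poland [8], with a coupling through selection, as in François [6]. Their main result (Theorem 2 of [1]) is almost sure global convergence with order 3/2. It builds on a local result (Theorem 1 of [1]). We know of no other proof of the global theorem. The same question arises for other hybrids: the superlinear rate in [5, Proposition 3.1], for example, is conditional on the global search eventually ceasing to intervene.

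The global proof in [1] separates the orbits of the local search into two classes, argues by contradiction that infinitely many random points are selected, estimates the law of a point conditioned on its selection, and multiplies the failure probabilities of successive, dependent attempts. Here a count replaces all four steps. Whenever a sufficiently good random point beats a member of the population, an independent event of probability bounded below produces a permanent member. There are at most $N$ permanent members, so the expected number of such occasions is finite. This is modelled on the classical last-exit argument for transient Markov chains (see [3]). The choice of a box of favorable parameters and the union bound over later random points are taken from [1].

The local proof in [1] locates the minimizer of the surrogate and bounds the smallest eigenvalue of its Hessian. Neither is needed, because a uniform bound on the model error can be combined directly with the quadratic growth of the objective. This device is not new: Gebken and Ulbrich [7, Lemma 3.2] use it for higher-order cutting-plane models. The bound on the model error is Lebesgue's inequality for linear projections; see [2, 4] for error bounds for least-squares polynomials. Both arguments are given in full, and no result of the cited papers is used.

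One statement of [1] has to be corrected. Equation (4) there bounds the fitness of the $k$-th local iterate by $O(\sigma_k^3)$, where $\sigma_k$ is the step-size. We prove $O(\sigma_{k-1}^3)$, which gives the same order 3/2. Proposition 1 shows that the printed bound is false and that the best exponent of $\sigma_k$ is $8/3$. The convergence proofs do not depend on that proposition.

Section 2 contains the counting lemma. Sections 3 and 4 prove the local and the global theorem. Section 5 supplies the bound on the model error and the correction, and Section 6 concludes.

### Notations and definitions

**Notations.** The norm is Euclidean, and $B(X,\sigma)$ is the closed ball with center $X$ and radius $\sigma$. We write $\mathcal Q$ for the space of polynomials of degree at most 2 on $\mathbb R^{dim}$. A finite set $A\subset B(0,1)$ is fixed on which no nonzero element of $\mathcal Q$ vanishes identically. The quasi-random set of [1] has this property by definition.

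**The objective function.** The function $f:\mathbb R^{dim}\to\mathbb R$ has minimum value 0, and $X^*$ denotes a global minimizer. Its regularity is measured by
$$|||f|||=\sup_{X,\sigma}\ \inf_{q\in\mathcal Q}\ \sup_{B(X,\sigma)}\frac{|f-q|}{\sigma^3}.$$
This is finite when $f$ has bounded third derivatives.

**Order of convergence.** As in Theorem 1 of [1], errors $e_k$ *converge with order 3/2* if $e_k=O(t_k)$ for a positive sequence $t_k\to0$ with $t_{k+1}=O(t_k^{3/2})$.

## 2. FROM LOCAL TO GLOBAL CONVERGENCE BY COUNTING SURVIVORS

An *individual* is a pair $u=(x,\tau)$ of a position and a parameter, with fitness $f(u)=f(x)$. Some parameters, and the individuals carrying them, are called *admissible*. Let $op$ be a measurable map from admissible individuals to admissible individuals.

Generation $n$ receives a family $G_n$ of *newcomers*, of prescribed size $1\le|G_n|\le g$. Their positions have law $\mu_x$ and their parameters have law $\nu$. All positions, all parameters and the initial population are independent. Put
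$$F(\epsilon)=\mu_x\{x: f(x)\le\epsilon\}.$$

ALGORITHM 1.

1. *Start from a population $P_0$ of $N\ge1$ admissible individuals.*
2. *For $n=1,2,\dots$:*

   (a) *form the $N$ incumbents $op(u)$, $u\in P_{n-1}$, and draw $G_n$;*

   (b) *let $P_n$ consist of the $N$ best among the incumbents and the admissible newcomers.*

Individuals are counted with multiplicity. As in [1], an incumbent wins a tie against a newcomer. All other ties, here and below, are broken by any fixed measurable rule. Since there are as many places as incumbents:

> (R) An incumbent is removed only if some newcomer of that generation is strictly better.

**Assumption A.1.**

1. *$f(op(u))\le f(u)$ for every admissible $u$.*
2. *$F(\epsilon)>0$ for every $\epsilon>0$.*
3. *There are $\delta>0$, a set $S$ of admissible parameters with $\pi=\nu(S)>0$, and numbers $\eta_k$ with $g\sum_{k\ge1}F(\eta_k)\le\frac12$, such that*
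$$f(op^k(x,\tau))\le\eta_k\qquad\text{whenever } f(x)<\delta,\ \tau\in S,\ k\ge1 .$$

**Lemma 1.** *Under Assumption A.1, almost surely $P_n=op(P_{n-1})$ for all large $n$, and $\max_{P_n}f\to0$.*

PROOF. Let $w_n$ be the worst fitness among the incumbents of generation $n$. Let $m_n$ be the best fitness among all its newcomers, admissible or not. By A.1.1 and the selection rule,
$$w_{n+1}\le\max_{P_n}f\le w_n .$$
Consider the events
$$E_n=\{m_n<\min(\delta,w_n)\},$$
$$U_n=\{\text{all parameters in }G_n\text{ lie in }S\}\cap\{m_{n+k}>\eta_k\text{ for all }k\ge1\}.$$
The event $E_n$ is determined by $P_{n-1}$ and the positions in $G_n$. The event $U_n$ is determined by the parameters in $G_n$ and the positions of later newcomers. Hence $E_n$ and $U_n$ are independent. By the union bound,
$$\mathbb P(U_n)\ge\pi^g\Big(1-g\sum_{k\ge1}F(\eta_k)\Big)\ge\frac{\pi^g}{2}.$$

On $E_n\cap U_n$, all of $G_n$ is admissible and $m_n<w_n$, so a newcomer $u$ of fitness $m_n<\delta$ is selected. Its iterates satisfy $f(op^k(u))\le\eta_k<m_{n+k}$. By (R), they occupy a place in the population forever. There are $N$ places, so at most $N$ of the events $E_n\cap U_n$ occur. Taking expectations,
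$$\frac{\pi^g}{2}\sum_n\mathbb P(E_n)\le\sum_n\mathbb P(E_n\cap U_n)\le N. \tag{1}$$
Thus almost surely only finitely many $E_n$ occur, that is,
$$m_n\ge\min(\delta,w_n)\quad\text{for all large }n. \tag{2}$$

The $m_n$ are independent and $\mathbb P(m_n\le\epsilon)\ge F(\epsilon)>0$, so $\liminf m_n=0$ almost surely. As $w_n$ is non-increasing, (2) forces $w_n\to0$. Then (2) reads $m_n\ge w_n$ for large $n$, and by (R) no further incumbent is removed. □

## 3. THE LOCAL ALGORITHM AND ITS ORDER OF CONVERGENCE

The *model* of $f$ on $B(X,\sigma)$ is the element of $\mathcal Q$ that best fits $f$ on $X+\sigma A$ in the least-squares sense. Given $X_0\in\mathbb R^{dim}$ and $\sigma_0,L>0$, the local algorithm of [1] repeats the following steps.

ALGORITHM 2.

1. *Compute the model $H_k$ of $f$ on $B_k=B(X_k,\sigma_k)$.*
2. *Let $Y_k$ minimize $H_k$ over $B_k$.*
3. *Let $X_{k+1}$ minimize $f$ over $(X_k+\sigma_kA)\cup\{X_k,Y_k\}$.*
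4. *Set $\sigma_{k+1}=L\sigma_k^{3/2}$.*

Call $(\sigma_0,L)$ *admissible* if $\theta=L\sqrt{\sigma_0}<1$. In that case, for all $k$,
$$f(X_{k+1})\le f(X_k),\qquad\|X_{k+1}-X_k\|\le\sigma_k,\qquad\sigma_{k+1}\le\theta\sigma_k . \tag{3}$$
The first two inequalities come from step 3, and the last follows by induction from step 4. So $(\sigma_k,L)$ stays admissible, and both $\sigma_k$ and $\sigma_k^3$ tend to 0 with order 3/2.

**Local convergence result**

**Assumption A.2.**

1. *The set of global minimizers is finite and nonempty, and $f$ has a positive definite Hessian at each of them.*
2. *$|||f|||<\infty$.*

By Taylor's formula there are $r,\gamma,\Gamma>0$ such that, for every global minimizer $X^*$,
$$\gamma\|x-X^*\|^2\le f(x)\le\Gamma\|x-X^*\|^2\qquad\text{on }B(X^*,r). \tag{4}$$

**Theorem 1.** *Under Assumption A.2 there are $K,L'>0$, depending only on $f$ and the fixed set $A$, with the following property. If $L\ge L'$, $\sigma_0<L^{-2}$ and $X^*\in B(X_0,\sigma_0)$, then for all $k\ge0$*
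$$\|X_k-X^*\|\le\sigma_k,\qquad f(X_{k+1})\le2K\sigma_k^3 . \tag{5}$$
*In particular $X_k\to X^*$ and $f(X_k)\to0$ with order 3/2.*

PROOF. Take $K$ from Lemma 2 below, and put $L'=\max(\sqrt{2K/\gamma},\sqrt{2/r})$. Suppose that $X^*\in B_k$. Then
$$f(X_{k+1})\le f(Y_k)\le H_k(Y_k)+K\sigma_k^3\le H_k(X^*)+K\sigma_k^3\le2K\sigma_k^3 .$$
Both $X_{k+1}$ and $X^*$ lie in $B_k$, whose diameter is less than $2L^{-2}\le r$. So (4) gives
$$\|X_{k+1}-X^*\|\le\sqrt{2K/\gamma}\;\sigma_k^{3/2}\le\sigma_{k+1}.$$
Hence $X^*\in B_{k+1}$, and (5) follows by induction. □

The only property of the model used here is the following.

**Lemma 2.** *If $|||f|||<\infty$, there is $K>0$ such that the model $H$ of $f$ on any ball of radius $\sigma$ satisfies $|f-H|\le K\sigma^3$ on that ball.*

PROOF. This is proved in Section 5.1.

## 4. CONVERGENCE OF THE GLOBAL ALGORITHM

The parameter of an individual is now $\tau=(\sigma,L)$. Write $\mathrm{loc}(X_k,\sigma_k,L)=(X_{k+1},\sigma_{k+1},L)$ for one step of Algorithm 2.

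ALGORITHM 3 (GLOBAL ALGORITHM). *Run Algorithm 1 with $op=\mathrm{loc}$ and $\nu=\mu_\sigma\otimes\mu_L$, where $\mu_\sigma$ and $\mu_L$ are laws on $(0,\infty)$, and $(\sigma,L)$ is admissible when $L\sqrt\sigma<1$.*

This is the global algorithm of [1], including its rule that selection discards individuals with $L\ge1/\sqrt\sigma$. Requiring $P_0$ to be admissible loses nothing, since one can otherwise start from $P_1$.

**Global convergence result**

The remaining hypotheses are all contained in Assumption A.4 of [1].

**Assumption A.3.** *The function $f$ is continuous, and there are $a,b,\alpha,\beta>0$ such that:*

1. *$0<F(\epsilon)\le a\epsilon^b$ for all $\epsilon>0$;*
2. *for all $\delta>0$, every $x$ with $f(x)\le\delta$ lies within $\alpha\delta^\beta$ of a global minimizer;*
3. *$\mu_\sigma([s,t])>0$ whenever $0<s<t$, and $\mu_L([t,\infty))>0$ for all $t>0$.*

**Theorem 2.** *Under Assumptions A.2 and A.3, Algorithm 3 converges almost surely with order 3/2. More precisely, almost surely the population consists, from some generation on, of $N$ uninterrupted orbits $(X_k,\sigma_k,L)_k$ of $\mathrm{loc}$, and each of them satisfies*
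$$\|X_k-X^*\|=O(\sigma_k),\qquad f(X_{k+1})=O(\sigma_k^3)$$
*for some global minimizer $X^*$.*

PROOF. We check Assumption A.1. Its first two items follow from (3) and A.3.1. For the third, choose $M$ with $\mu_L([L',M])>0$. For $s>0$ put
$$S=[s/2,s]\times[L',M],\qquad\eta_k=2Ks^3\,8^{1-k}.$$
Then $\nu(S)>0$. Fix $s$ so small that $M\sqrt s\le\frac12$ and
$$g\sum_{k\ge1}F(\eta_k)\le\frac{ga\,(2Ks^3)^b}{1-8^{-b}}\le\frac12 ,$$
and then fix $\delta>0$ with $\alpha\delta^\beta\le s/2$. Let $f(x)<\delta$ and $(\sigma,L)\in S$. The parameter is admissible with $\theta\le\frac12$, and $B(x,\sigma)$ contains a global minimizer by A.3.2. So (3) gives $\sigma_k\le2^{-k}s$, and Theorem 1 gives $f(\mathrm{loc}^k(x,\sigma,L))\le\eta_k$ for $k\ge1$. This is A.1.3.

By Lemma 1, almost surely the population eventually consists of $N$ uninterrupted orbits whose fitness tends to 0. Each is admissible, with its own $\theta<1$. By (3) it has a limit $X_\infty$, and
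$$\|X_k-X_\infty\|\le\sum_{j\ge k}\sigma_j\le\frac{\sigma_k}{1-\theta}.$$
Continuity gives $f(X_\infty)=0$, so $X_\infty$ is a global minimizer. Finally, (4) gives $f(X_{k+1})=O(\sigma_{k+1}^2)=O(\sigma_k^3)$. □

## 5. THE DETAILS OF THE LOCAL ESTIMATES

### 5.1 Proof of Lemma 2

Restriction to $A$ is injective on $\mathcal Q$. The least-squares fit on $A$ is therefore unique, depends linearly on the data, and reproduces every element of $\mathcal Q$. A linear map between finite-dimensional spaces is bounded. So there is $\Lambda$ such that data bounded by 1 on $A$ have a fit bounded by $\Lambda$ on $B(0,1)$. Translations and dilations preserve $\mathcal Q$, so the same $\Lambda$ serves for every ball $B=B(X,\sigma)$.

For $q\in\mathcal Q$, the model of $f-q$ on $B$ is $H-q$. Hence
$$\sup_B|f-H|\le\sup_B|f-q|+\sup_B|H-q|\le(1+\Lambda)\sup_B|f-q| .$$
Taking the infimum over $q$ proves the lemma for any positive $K\ge(1+\Lambda)|||f|||$. □

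The proofs of Theorems 1 and 2 are now complete.

### 5.2 The sharp exponent in the fitness estimate

This subsection explains why (5) differs from the bound $f(X_k)=O(\sigma_k^3)$ printed in [1, Eq. (4)].

**Proposition 1.**

(i) *There are $A$ and $f$ satisfying Assumption A.2 such that, for every $L>0$ and every small enough $\sigma_0$, some orbit with $X^*\in B(X_0,\sigma_0/2)$ has $f(X_k)\ge c\,\sigma_k^{8/3}$ for all $k\ge1$, with $c>0$. In particular $f(X_k)/\sigma_k^3\to\infty$.*

(ii) *Under the hypotheses of Theorem 1, $f(X_k)=O(\sigma_k^{8/3})$.*

PROOF. Since $\sigma_k^4=(\sigma_{k+1}/L)^{8/3}$, we compare $f(X_{k+1})$ with $\sigma_k^4$.

(i) Take $dim=1$, $A=\{-\frac12,0,\frac12\}$ and $f(x)=x^2+\chi(x)x^3$. Here $\chi$ is smooth with values in $[0,1]$, equals 1 on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$. Then $x^2/2\le f(x)\le3x^2/2$ and $f'''$ is bounded, so A.2 holds with $X^*=0$.

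Let $\sigma_0<\min(\frac14,\frac{L^2}{4},L^{-2})$, $h_k=\sigma_k/2$ and $X_0=h_0/2$. We show by induction that
$$h_k^2/12\le|X_k|\le h_k/2 .$$
This holds for $k=0$. Assume it for $k$, and write $x=X_k$, $h=h_k$. The nodes $x$ and $x\pm h$ lie in $[-\frac14,\frac14]$, so
$$H_k(y)=y^2+y^3-(y-x)^3+h^2(y-x)=(1+3x)y^2+(h^2-3x^2)y+\text{const}.$$
This convex parabola has its vertex at $-(h^2-3x^2)/(2+6x)$. The modulus of the vertex is between $h^2/12$ and $h^2$, so it lies in $B_k$ and equals $Y_k$.

All four candidates $x$, $x\pm h$, $Y_k$ have modulus at least $h^2/12$. Therefore $|X_{k+1}|\ge h_k^2/12\ge h_{k+1}^2/12$. Also $f(X_{k+1})\le f(Y_k)$ gives $|X_{k+1}|\le2h_k^2\le h_{k+1}/2$, the last step because $\sigma_k\le L^2/4$. This completes the induction, and shows that $f(X_{k+1})\ge h_k^4/288$.

(ii) Translate so that $X^*=0$, and let $T$ be the second-order Taylor polynomial of $f$ at 0. By (4), $T(y)\ge\gamma\|y\|^2$. By equivalence of norms on $\mathcal Q$ and scaling, there is $C$ such that a quadratic bounded by $\eta$ on a ball of radius $\rho$ has its $j$-th derivative bounded there by $C\eta\rho^{-j}$, for $j=1,2$.

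Fix $k$. The balls $2^{-i}B_k$, $i\ge0$, are nested, contain 0, and have radii $\rho_i=2^{-i}\sigma_k$. Let $q_i$ be the model on the $i$-th ball, so that $q_0=H_k$. Lemma 2 gives $|q_i-q_{i+1}|\le9K\rho_{i+1}^3$ on the smaller of the two balls. Hence
$$\|D^j(q_i-q_{i+1})(0)\|\le9CK\rho_{i+1}^{3-j}.$$
Moreover $q_i-T=o(\rho_i^2)$ uniformly on the $i$-th ball, so $D^jq_i(0)\to D^jT(0)$. Summing over $i$ yields $\|D^j(H_k-T)(0)\|\le9CK\sigma_k^{3-j}$. Consequently
$$0\ge H_k(Y_k)-H_k(0)\ge\Big(\gamma-\tfrac92CK\sigma_k\Big)\|Y_k\|^2-9CK\sigma_k^2\|Y_k\| .$$
Thus $\|Y_k\|=O(\sigma_k^2)$, and (4) gives $f(X_{k+1})\le f(Y_k)=O(\sigma_k^4)$. □

## 6. DISCUSSION AND CONCLUSIONS

The theorem of [1] follows from two facts. Locally, a model error of size $\sigma^3$ and quadratic growth give a distance of size $\sigma^{3/2}$. Globally, inequality (1) says that a finite population cannot offer infinitely many chances of permanent survival. That inequality uses only linearity of expectation, so the dependence between different generations never has to be examined.

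The shorter argument also gives a stronger conclusion: replacement stops altogether, and all $N$ individuals converge to global minimizers with order 3/2. Lemma 1 makes no use of the surrogate, and applies to any monotone local search that satisfies A.1. The result remains asymptotic, since the wait for a first point with $f(x)<\delta$ can be very long in high dimension.

## 7. REFERENCES

[1] A. Auger, M. Schoenauer, and O. Teytaud. Local and global order 3/2 convergence of a surrogate evolutionary algorithm. In *Proceedings of GECCO 2005*, pages 857–864. ACM, 2005.

[2] J.-P. Calvi and N. Levenberg. Uniform approximation by discrete least squares polynomials. *Journal of Approximation Theory*, 152:82–100, 2008.

[3] K. L. Chung. *Markov Chains with Stationary Transition Probabilities*. Springer, 2nd edition, 1967.

[4] A. R. Conn, K. Scheinberg, and L. N. Vicente. Geometry of sample sets in derivative-free optimization: polynomial regression and underdetermined interpolation. *IMA Journal of Numerical Analysis*, 28:721–748, 2008.

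[5] E. Van Dieren, T. Vanzan, and F. Nobile. LAGO: A local-global optimization framework combining trust region methods and Bayesian optimization. arXiv:2603.02970, 2026.

[6] O. François. An evolutionary strategy for global minimization and its Markov chain analysis. *IEEE Transactions on Evolutionary Computation*, 2(3), 1998.

[7] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

[8] J. Poland. Explicit local models: Towards "optimal" optimization algorithms. Technical Report 09-04, IDSIA, 2004.

[9] F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Mathematics of Operations Research*, 6(1):19–30, 1981.
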